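\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\av}{av}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{Parameter Drift in Adaptive Consensus on Rooted Directed Graphs Selects the 4/3-Mean of Regular Matched Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which motion a network agrees on when disturbances make its adaptive coupling gains drift. The agents are identical, linear and stabilizable, the disturbances are bounded and matched, and the graph is fixed and has a directed spanning tree. For the fully distributed protocol studied by Li and Duan, it is shown that consensus is exact once the $\sigma$ modification is removed. Suppose further that the disturbances are regular, meaning that their correlations exist and that Lipschitz signals approximate them in root mean square (RMS). Then the group is driven, up to a signal of zero RMS value, by the minimizer $v^*$ of $\sum_i r_i\|\omega_i-v\|_{\mathrm{RMS}}^{4/3}$, where $\omega_i$ are the disturbances and $r$ is the left null vector of the Laplacian. The limit of each gain divided by $t^{1/3}$ is given explicitly. One extra factor in the adaptive law replaces $4/3$ by any exponent in $(1,2)$, or selects the geometric median whenever it is unique. For the $\sigma$-modified protocol with uniformly convergent correlations, a reweighted $4/3$-mean is selected as the leakage tends to zero, and the RMS error obeys a cube-root law.
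\end{abstract}

\section{Introduction}

Formations of vehicles, sensor arrays and power networks all rely on many units reaching agreement through local measurements. A consensus protocol for such a system has to be judged on two counts: whether the agents agree, and what they agree on. For linear protocols with a common gain the second count is simple. The group is driven by a weighted arithmetic mean of the disturbances acting on its members, and the same averaging underlies the blended dynamics of strongly coupled heterogeneous networks \cite{blended}.

A suitable common gain generally depends on the Laplacian spectrum, which individual agents do not know. The protocol of \cite{LWDR} avoids this on leader-follower directed graphs by letting each agent integrate its own squared error into its own gain. Li and Duan \cite{LD} extended it to strongly connected graphs and considered bounded matched disturbances. They argued that the relative states then cannot tend to zero and that the gains drift to infinity. They therefore added a leakage term, the $\sigma$ modification \cite{IS}, and proved ultimate boundedness. Later designs also aim to stop the drift. Leakage handles unmatched disturbances in \cite{Lv}. Dead zones give bounded gains and any prescribed positive error level on arbitrary directed graphs in \cite{NLSS}; see \cite{SSN} for output synchronization. These results bound the disagreement, but do not identify the motion of a disturbed leaderless group. That motion depends on the ratios of the gains, which depend in turn on the whole history of the errors. In \cite{LYS} the issue is avoided by communicating the gains.

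The closest description of a collective motion under node-wise gains is due to Lee, Trenn and Shim \cite{LTS}. For scalar nonlinear agents on undirected graphs, they obtain asymptotic synchronization from prescribed shrinking funnels, characterize the emergent dynamics, and build a median solver. Their coupling is a given function of time and the present error, so the emergent vector field solves an algebraic equation at each instant. We borrow their observation that the linear constraint among the local errors determines the group motion. Adaptive gains, however, have memory, and their growth is not known in advance. For a single loop it is classical that an adaptive gain may diverge while the output tends to zero \cite{IS}; see also \cite{IR} on disturbance rejection by high-gain adaptation. To our knowledge, the outcome of the competition among several drifting gains has not been determined.

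In this paper we determine it for identical stabilizable linear agents with bounded matched disturbances, on any fixed graph with a directed spanning tree. First, the protocol without leakage achieves exact consensus, contrary to the expectation in \cite{LD}. Second, for regular disturbances (Assumption 3), the group input is their weighted $4/3$-mean in the RMS sense, and each gain measures the distance of its own disturbance from that mean. This is the main result. It extends to a family of adaptive laws ending at the geometric median, where a disturbed minority has no effect on the group input in the RMS sense. Third, under a uniform version of regularity, we find the group input, the gains and the RMS size of the error feedback signals for the protocol of \cite{LD} as its leakage vanishes.

Section II collects notation and lemmas. Section III treats the protocol without leakage, and Section IV treats small leakage. Section V gives examples, and Section VI concludes.

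\section{Mathematical Preliminaries}

The Euclidean norm is written $|\cdot|$. For a signal $f$ on $[0,\infty)$, put
$$\|f\|_t=\Big(\frac1t\int_0^t|f|^2ds\Big)^{1/2},\qquad \|f\|_P=\limsup_{t\to\infty}\|f\|_t .$$
The seminorm $\|f\|_P$ is the RMS value of $f$. For scalar $f$, let $\av(f)=\limsup_{t\to\infty}t^{-1}\int_0^tf\,ds$. The letter $C$ denotes positive constants that may change from line to line.

A directed graph $\mathcal G$ on $\{1,\dots,N\}$ has weights $a_{ij}\ge0$, with $a_{ij}>0$ when agent $i$ receives information from agent $j$. Its Laplacian acts on a family of vectors $z=(z_1,\dots,z_N)$ by $(\cL z)_i=\sum_ja_{ij}(z_i-z_j)$. A root is a vertex from which all other vertices can be reached. The set $\cR$ of roots is nonempty exactly when $\mathcal G$ has a directed spanning tree.

\begin{lemma}[\cite{RB,Qu}]\label{lgraph}
Let $\cR\ne\emptyset$. Then $\cR$ induces a strongly connected subgraph that receives no edge from outside, and $\cL z=0$ only if all $z_i$ are equal. There is a unique $r$ with $r^T\cL=0$ and $\sum_ir_i=1$. Its entries are positive on $\cR$ and zero elsewhere. If some vertices are not roots, their principal submatrix $\cL_1$ of $\cL$ is a nonsingular $M$-matrix, and $G\cL_1+\cL_1^TG>0$ for some positive diagonal $G$.
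\end{lemma}

The next lemma merges the two graph estimates used in \cite{LD}.

\begin{lemma}\label{lform}
Let $\cR\neq\emptyset$. There is $\lambda_1>0$ such that, for all $z$,
\begin{align}
\sum_{i\in\cR}r_iz_i^T(\cL z)_i&=\frac12\sum_{i,j\in\cR}r_ia_{ij}|z_i-z_j|^2,\label{root}\\
\sum_{i\notin\cR}G_{ii}z_i^T(\cL z)_i&\ge\lambda_1\sum_{i\notin\cR}|z_i|^2-C\sum_{i\in\cR}|z_i|^2.\label{nonroot}
\end{align}
Moreover, there are $\pi_1,\dots,\pi_N,\lambda>0$ such that $\sum_i\pi_iz_i^T(\cL z)_i\ge\lambda|z|^2$ whenever the convex hull of $\{z_i:i\in\cR\}$ contains $0$.
\end{lemma}

\begin{IEEEproof}
Identity \eqref{root} follows from $2z_i^T(z_i-z_j)=|z_i-z_j|^2+|z_i|^2-|z_j|^2$ and $r^T\cL=0$. Inequality \eqref{nonroot} follows from Lemma \ref{lgraph} and Young's inequality. If the convex hull contains $0$, then $\max_{i\in\cR}|z_i|\le\max_{i,j\in\cR}|z_i-z_j|$. By connectivity, \eqref{root} then dominates a positive multiple of $\sum_{i\in\cR}|z_i|^2$. Adding a small positive multiple of \eqref{nonroot} gives the last assertion.
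\end{IEEEproof}

\begin{lemma}\label{lfilter}
Let $\dot k=\varphi(f-k)$ with $\varphi>0$.

(a) If $f$ is bounded and $T^{-1}\int_t^{t+T}f\,ds\to\bar f$ as $T\to\infty$, uniformly in $t$, then $\limsup_{t\to\infty}|k(t)-\bar f|\to0$ as $\varphi\to0$.

(b) If $\dot k_1=\varphi(f_1-k_1)$, then $\av|k-k_1|\le\av|f-f_1|$.
\end{lemma}

\begin{IEEEproof}
For each $\eta>0$ there is $C_\eta$ with $|\int_{t-T}^t(f-\bar f)ds|\le\eta T+C_\eta$ for $0\le T\le t$. Integrating the variation of constants formula by parts gives $\limsup_t|k-\bar f|\le\eta+\varphi C_\eta$, which proves (a). Part (b) holds because the kernel $\varphi e^{-\varphi t}$ has integral one.
\end{IEEEproof}

\section{Consensus and Group Motion under Parameter Drift}

\subsection{Problem Formulation and Motivation}

Consider the agents
\begin{equation}\label{agent}
\dot x_i=Ax_i+B(u_i+\omega_i),\qquad i=1,\dots,N,
\end{equation}
with states $x_i\in\mathbf R^n$, controls $u_i\in\mathbf R^p$ and disturbances $\omega_i\in\mathbf R^p$.

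{\it Assumption 1:} The pair $(A,B)$ is stabilizable, $B$ has full column rank, and the $\omega_i$ are measurable with $|\omega_i(t)|\le\upsilon$.

{\it Assumption 2:} The graph $\mathcal G$ is fixed and has a directed spanning tree.

The rank condition only discards input directions that have no effect. Let $Q>0$ solve
\begin{equation}\label{are}
A^TQ+QA+I-QBB^TQ=0,
\end{equation}
and define
$$\zeta_i=(\cL x)_i,\qquad y_i=B^TQ\zeta_i,\qquad \rho_i=(1+\zeta_i^TQ\zeta_i)^3 .$$
By Lemma \ref{lgraph}, consensus is equivalent to $\zeta\to0$. We study the protocol
\begin{equation}\label{prot}
\begin{aligned}
u_i&=-d_i\rho_iy_i,\\
\dot d_i&=-\varphi_i(d_i-1)+d_i^{\,3-\gamma}|y_i|^2,\qquad d_i(0)\ge1,
\end{aligned}
\end{equation}
where $\gamma\ge2$ and $0\le\varphi_i\le1$. Note that $d_i(t)\ge1$ for all $t$. For $\gamma=3$, this is the robust protocol of \cite{LD} when $\varphi_i>0$, and the unmodified protocol of \cite{LWDR,LD} when $\varphi_i=0$. A leader is the case $\cR=\{1\}$, in which $u_1=0$ automatically.

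Let $w_i=u_i+\omega_i$ be the total input of agent $i$, and call $v=\sum_ir_iw_i$ the \emph{group input}. The weighted center $\bar x=\sum_ir_ix_i$ obeys $\dot{\bar x}=A\bar x+Bv$. Our problem is to find $v$. Since $r^T\cL=0$, we always have
\begin{equation}\label{constraint}
\sum_ir_iy_i=0 .
\end{equation}
Hence a common gain, $u_i=-cy_i$, gives $v=\sum_ir_i\omega_i$.

A heuristic calculation suggests a different answer for \eqref{prot}. Take $\gamma=3$, no leakage and constant scalar disturbances. If all $w_i$ settle at a constant $v$, then $d_iy_i$ is close to $\omega_i-v$, so $d_i^3$ grows like $3t(\omega_i-v)^2$. Constraint \eqref{constraint} becomes $\sum_ir_i(\omega_i-v)^{1/3}=0$, which says that $v$ minimizes $\sum_ir_i|\omega_i-v|^{4/3}$. We shall prove this for every initial condition and for the following class of time-varying disturbances, which we call \emph{regular}.

{\it Assumption 3:} (a) Each $\omega_i$ can be approximated arbitrarily well in $\|\cdot\|_P$ by bounded Lipschitz signals. (b) The limits $\lim_{t\to\infty}t^{-1}\int_0^t\omega_i^T\omega_j\,ds$ exist for all $i,j$.

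This covers constants, finite sums of sinusoids, and bounded measurable signals with a common period. Bounded terms that tend to zero may be added.

Let $\cH$ be the real linear span of the signals $\omega_1,\dots,\omega_N$. By Assumption 3(b), $\|\cdot\|_P$ is a Euclidean norm on $\cH$ once signals at distance zero are identified. A \emph{$q$-mean with weights $r_i$} is a minimizer $v^*\in\cH$ of
$$J(h)=\sum_ir_i\|\omega_i-h\|_P^q .$$
For $q>1$ it is unique, up to this identification, by strict convexity. For $q=2$ it is the arithmetic mean, and for $q=1$ it is a geometric median. The mean is taken among whole signals, and in general differs from the mean of their values at each instant.

\subsection{Exact Consensus under Bounded Disturbances}

The first theorem does not need Assumption 3. It allows leakage for later use.

\begin{theorem}\label{t1}
Let Assumptions 1 and 2 hold. Every solution of \eqref{agent}, \eqref{prot} exists on $[0,\infty)$ and satisfies
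\begin{equation}\label{apriori}
d_i(t)|\zeta_i(t)|^2\le C,\qquad\int_t^{t+1}|u|^2ds\le C
\end{equation}
for all large $t$. In addition, for each agent $i$:

(a) If $\varphi_i=0$, then $\zeta_i(t)\to0$ and $d_i(t)=O(t^{1/\gamma})$.

(b) If $\gamma=3$ and $\varphi_i>0$, then $\limsup_{t\to\infty}d_i(t)\le C\varphi_i^{-1/3}$ and $\|\zeta_i\|_P\le C\varphi_i^{1/3}$.

The constant $C$ depends only on $A$, $B$, $\mathcal G$ and $\upsilon$. In particular, consensus is exact if all $\varphi_i$ vanish.
\end{theorem}

\begin{IEEEproof}
Put $s_i=\zeta_i^TQ\zeta_i$, $g_i=d_i\rho_i$, $\nu_i=(\cL w)_i$ and $M=B^TQB>0$. Then $\dot\zeta_i=A\zeta_i+B\nu_i$, so
\begin{equation}\label{ydot}
\dot s_i=|y_i|^2-|\zeta_i|^2+2y_i^T\nu_i,\qquad\dot y_i=B^TQA\zeta_i+M\nu_i .
\end{equation}
We use the integral part of the Lyapunov function of \cite{LWDR,LD}, without its quadratic penalty on the gains:
$$V_i=\tfrac12d_i\Phi_i,\qquad\Phi_i=\int_0^{s_i}(1+s)^3ds .$$
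We have $s_i\le\Phi_i\le s_i\rho_i\le\rho_i^{4/3}$ and $\dot d_i\le d_i|y_i|^2$. With $\tau=1/\lambda_{\max}(Q)$, it follows that
\begin{equation}\label{storage}
\begin{aligned}
\dot V_i&\le-\tfrac12g_i|\zeta_i|^2-u_i^T\nu_i+\tfrac12(g_i+d_i\Phi_i)|y_i|^2\\
&\le-\tau V_i-u_i^T\nu_i+|u_i|^{4/3}|y_i|^{2/3},
\end{aligned}
\end{equation}
because both $g_i$ and $d_i\Phi_i$ are at most $g_i^{4/3}$. Also $|y_i|^6\le Cs_i^3\le Cg_i$, so $|y_i|^7\le C|u_i|$. The last term of \eqref{storage} is therefore at most $C|u_i|^{10/7}$.

By \eqref{constraint}, $\sum_{i\in\cR}(r_i/g_i)u_i=0$, so the last part of Lemma \ref{lform} applies to $u$. For $V=\sum_i\pi_iV_i$ we obtain
$$\dot V\le-\tau V-\lambda|u|^2+C|u|+C|u|^{10/7}\le-\tau V-\tfrac\lambda2|u|^2+C .$$
Thus $\zeta$ is bounded. The inequality $\dot d_i\le d_i|y_i|^2$ and the linearity of \eqref{agent} then exclude finite escape. Integration gives \eqref{apriori}.

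Next we bound $\zeta_i$ in terms of $y_i$ by the usual zero-dynamics decomposition. The vector $\chi_i=\zeta_i-BM^{-1}y_i$ satisfies $B^TQ\chi_i=0$. Hence \eqref{are} gives
\begin{equation}\label{zero}
\frac{d}{dt}\chi_i^TQ\chi_i=-|\chi_i|^2+2\chi_i^TQABM^{-1}y_i\le-\tfrac12|\chi_i|^2+C|y_i|^2 .
\end{equation}
Consequently $\|\zeta_i\|_P\le C\|y_i\|_P$, and $y_i\to0$ implies $\zeta_i\to0$.

Let $\varphi_i=0$. Then
\begin{equation}\label{gain}
\frac{d}{dt}d_i^\gamma=\gamma|d_iy_i|^2\le\gamma|u_i|^2,
\end{equation}
so $d_i=O(t^{1/\gamma})$. If $d_i\to\infty$, then $\zeta_i\to0$ by \eqref{apriori}. Otherwise $d_i$ is bounded, and $y_i$ is square integrable. By \eqref{apriori} and \eqref{ydot}, $y_i$ is uniformly continuous. Barbalat's lemma gives $y_i\to0$, and (a) follows.

Let $\gamma=3$ and $\varphi_i>0$. The function $k_i=\varphi_i(d_i-1)^3$ satisfies
\begin{equation}\label{k}
\dot k_i=3\varphi_i\big(|(d_i-1)y_i|^2-k_i\big).
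\end{equation}
Since $|(d_i-1)y_i|\le|u_i|$, we get $\limsup_tk_i\le3C\varphi_i/(1-e^{-3\varphi_i})$, which is bounded for $\varphi_i\le1$. This bounds $d_i$. Averaging the adaptive law gives
\begin{equation}\label{balance}
\|y_i\|_P^2=\varphi_i\av(d_i-1),
\end{equation}
and (b) follows from \eqref{zero}.
\end{IEEEproof}

\begin{remark}
The drift argument in \cite{LD} starts from the premise that the error cannot vanish. Theorem \ref{t1} shows that this premise fails for matched disturbances, since the growth of the gains itself removes the error. Unbounded gains remain a concern in the presence of measurement noise or unmodeled dynamics, which are not considered here.
\end{remark}

We next show that the total inputs also agree. Two cases are treated together.

{\it Case I:} all $\varphi_i=0$, and one solution is fixed.

{\it Case II:} $\gamma=3$ and $\varphi_i=\varepsilon\kappa_i$ with fixed $\kappa_i>0$. The disturbances are fixed, and an arbitrary solution is chosen for each small $\varepsilon>0$.

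A number is \emph{negligible} if it is zero in Case I, or tends to zero with $\varepsilon$ in Case II. We write $f\approx g$ if $\|f-g\|_P$ is negligible. In both cases, Theorem \ref{t1} gives $\zeta\approx0$ and $\|u\|_P\le C$.

\begin{lemma}\label{linput}
Under Assumptions 1--3, the following hold in both cases.

(a) $d_iy_i\approx-u_i$ for all $i$.

(b) $w_i\approx v$, and hence $d_iy_i\approx\omega_i-v$, for $i\in\cR$.

(c) If $v\approx v^*$ for a fixed $v^*\in\cH$, then $w_i\approx v^*$ and $d_iy_i\approx\omega_i-v^*$ for all $i$.
\end{lemma}

\begin{IEEEproof}
By \eqref{apriori}, $|u_i+d_iy_i|=d_i(\rho_i-1)|y_i|\le C|y_i|$ for large $t$. This proves (a).

Averaging \eqref{storage} and using H\"older's inequality gives $\av(u_i^T\nu_i)\le\|u_i\|_P^{4/3}\|y_i\|_P^{2/3}$. Let $h_0$ be bounded and Lipschitz. Substituting $\nu_i=M^{-1}(\dot y_i-B^TQA\zeta_i)$ and integrating by parts gives $\av(h_0^T\nu_i)\le C_{h_0}\|\zeta_i\|_P$. Thus, for fixed $h\in\cH$,
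\begin{equation}\label{passive}
\av\big((u_i+h)^T\nu_i\big)\le C\|\zeta_i\|_P^{2/3}+C_{h_0}\|\zeta_i\|_P+C\|h-h_0\|_P .
\end{equation}
By Assumption 3(a), the last term can be made arbitrarily small, with $h_0$ independent of $\varepsilon$. The positive part of the left side is therefore negligible.

Take $h=\omega_i$, multiply by $r_i$ and sum. By \eqref{root}, $w_i\approx w_j$ along every edge within $\cR$. This proves (b).

For (c), let $\tilde w_i=w_i-v^*$, so that $\nu=\cL\tilde w$. Take $h=\omega_i-v^*$ in \eqref{passive}, multiply by $G_{ii}$ and sum over $i\notin\cR$. Since $\tilde w_i\approx0$ on $\cR$, inequality \eqref{nonroot} gives $\tilde w_i\approx0$ for the other agents too. Now apply (a).
\end{IEEEproof}

\subsection{The Group Input Selected by the Drifting Gains}

The following theorem is the main result.

\begin{theorem}\label{t2}
Let Assumptions 1--3 hold and let all $\varphi_i=0$. Put $q=2-2/\gamma$, and let $v^*$ be the $q$-mean of the disturbances with weights $r_i$. If $\gamma=2$, assume that this mean is unique. Then, for every initial condition and every agent $i$,
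\begin{equation}\label{main}
\|u_i+\omega_i-v^*\|_P=0,\qquad\lim_{t\to\infty}\frac{d_i(t)^\gamma}{\gamma t}=\|\omega_i-v^*\|_P^2 .
\end{equation}
In particular, the unmodified protocol, for which $\gamma=3$, selects the $4/3$-mean.
\end{theorem}

\begin{IEEEproof}
Put $\ell_i=\|\omega_i-v^*\|_P$, $J^*=\sum_ir_i\ell_i^q$ and $\alpha(t)=\|v-v^*\|_t$. By Lemma \ref{linput}(c) and \eqref{gain}, it suffices to prove $\alpha(t)\to0$. In this proof $i$ ranges over $\cR$, and $o(1)$ refers to large times. Define
$$\delta_i=(\gamma t)^{-1/\gamma}d_i,\qquad\psi_i=(\gamma t)^{1/\gamma}y_i .$$
Then $\sum_ir_i\psi_i=0$, and the adaptive law becomes
\begin{equation}\label{scaled}
\gamma t\,\dot\delta_i=\delta_i^{3-\gamma}\big(|\psi_i|^2-\delta_i^{\gamma-2}\big).
\end{equation}
Integrating \eqref{gain} and using Lemma \ref{linput}(b), we see that $\delta_i$ is bounded for $t\ge1$ and
\begin{equation}\label{distance}
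\delta_i(t)=\|\omega_i-v\|_t^{2/\gamma}+o(1).
\end{equation}

{\it Step 1: a wrong group input makes the gains too large.} We claim that for each $a>0$ there is $c(a)>0$ such that, for all large $t$,
\begin{equation}\label{gap}
\alpha(t)\ge a\quad\Longrightarrow\quad\sum_ir_i\delta_i(t)^{\gamma-1}\ge J^*+2c(a).
\end{equation}
Otherwise, by \eqref{distance}, there are $t_k\to\infty$ with $\alpha(t_k)\ge a$ and $\limsup_k\sum_ir_i\|\omega_i-v\|_{t_k}^q\le J^*$. Let $\hat v_k$ be the projection of $v$, in $L^2(0,t_k)$, onto the convex hull of the $\omega_i$. Put $e_k=\|v-\hat v_k\|_{t_k}$. The projection inequality gives
$$\|\omega_i-v\|_{t_k}^2\ge\|\omega_i-\hat v_k\|_{t_k}^2+e_k^2 .$$
Pass to a subsequence along which $e_k\to e$ and the convex coefficients of $\hat v_k$ converge. Let $\hat v\in\cH$ have the limiting coefficients. By Assumption 3(b),
$$J^*\ge\sum_ir_i\big(\|\omega_i-\hat v\|_P^2+e^2\big)^{q/2}.$$
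Minimality forces $e=0$, and uniqueness forces $\|\hat v-v^*\|_P=0$. Then $\alpha(t_k)\to0$, a contradiction.

{\it Step 2: gains that are too large decrease a potential.} For $\mu\in(0,1]$, let $b_i=(\ell_i^2+\mu)^{1/\gamma}$ and
$$W=\sum_ir_i\int_1^{\delta_i}(2s-b_i)s^{\gamma-3}ds,\qquad D=\sum_ir_i\big(\delta_i^{\gamma-1}-b_i^{\gamma-1}\big).$$
The function $W$ is bounded below, since its $i$th term is smallest at $\delta_i=b_i/2$. Let $f_i=\delta_i\psi_i+v-v^*$. By Lemma \ref{linput}(b), $\|f_i\|_t\to\ell_i$. Since $\sum_ir_i\psi_i=0$,
\begin{equation}\label{irls}
2\sum_ir_i\delta_i|\psi_i|^2=2\sum_ir_i\psi_i^Tf_i\le\sum_ir_i\Big(b_i|\psi_i|^2+\frac{|f_i|^2}{b_i}\Big).
\end{equation}
Put $F=\sum_ir_i(|f_i|^2-b_i^\gamma)/b_i$. From \eqref{scaled} and \eqref{irls},
\begin{equation}\label{Wdot}
\begin{aligned}
\gamma t\,\dot W&=\sum_ir_i(2\delta_i-b_i)\big(|\psi_i|^2-\delta_i^{\gamma-2}\big)\\
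&\le F+\sum_ir_i\big(b_i^{\gamma-1}+b_i\delta_i^{\gamma-2}-2\delta_i^{\gamma-1}\big)\\
&\le F-\frac{\gamma}{\gamma-1}D .
\end{aligned}
\end{equation}
The last line uses Young's inequality, $(\gamma-1)b\delta^{\gamma-2}\le b^{\gamma-1}+(\gamma-2)\delta^{\gamma-1}$.

The running mean $\bar F(t)=t^{-1}\int_0^tF\,ds$ converges to $-\mu\sum_ir_i/b_i<0$. Therefore
$$\int_{t_0}^{t_1}\frac Ft\,dt=\bar F(t_1)-\bar F(t_0)+\int_{t_0}^{t_1}\frac{\bar F}t\,dt\le o(1)$$
as $t_0\to\infty$, uniformly in $t_1\ge t_0$. With the same uniformity, \eqref{Wdot} yields
\begin{equation}\label{descent}
\int_{t_0}^{t_1}\frac Dt\,dt\le(\gamma-1)\big(W(t_0)-W(t_1)\big)+o(1).
\end{equation}

{\it Step 3: late excursions are impossible.} Suppose that $\limsup_t\alpha(t)>2a>0$. Take $\eta\in(0,a)$ smaller than half of every nonzero $\ell_i$. Choose $\mu$ so small that $\sum_ir_ib_i^{\gamma-1}\le J^*+\min\{c(\eta),c(a)\}$. By \eqref{gap}, at large times $D\ge c(\eta)$ whenever $\alpha\ge\eta$, and $D\ge c(a)$ whenever $\alpha\ge a$.

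Since $W$ is bounded below, \eqref{descent} shows that $\alpha\ge\eta$ cannot hold on a half-line. By continuity, there are arbitrarily late intervals $[t_0,t_1]$ on which $\alpha\ge\eta$, with $\alpha(t_0)=\alpha(t_1)=\eta$ and $\alpha(t')\ge2a$ at some interior point $t'$. The function $t\alpha(t)^2$ is nondecreasing, so $\alpha\ge a$ on $[t',4t']$. This interval must then lie inside $[t_0,t_1]$. Hence the left side of \eqref{descent} is at least $c(a)\ln4$.

We now evaluate $W$ at the two endpoints by \eqref{distance}. If $\ell_i=0$, then $\delta_i=\eta^{2/\gamma}+o(1)$ at both, so the $i$th term of $W$ changes by $o(1)$. If $\ell_i>0$, then $\|\omega_i-v\|_t$ is within $\eta+o(1)$ of $\ell_i$ at both. The two values of $\delta_i$ then lie in a fixed compact subset of $(0,\infty)$ and differ by at most $C\eta+o(1)$. Thus $|W(t_0)-W(t_1)|\le C\eta+o(1)$, with $C$ independent of $\eta$ and $\mu$.

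Letting $t_0\to\infty$ gives $c(a)\ln4\le(\gamma-1)C\eta$. This is false for small $\eta$, so $\alpha(t)\to0$.
\end{IEEEproof}

\begin{remark}
The limits in \eqref{main} do not depend on $A$, $B$ or the initial conditions, and they depend on the graph only through $r$. An agent whose disturbance is far from the group input acquires a large gain, and by \eqref{constraint} a large gain reduces its influence. The drift thus acts like iteratively reweighted least squares, and \eqref{irls} is the quadratic majorization behind Weiszfeld's method \cite{Weiszfeld}. With a leader, $v^*=\omega_1$, and each gain measures $\|\omega_i-\omega_1\|_P$ wherever the agent is placed in the graph.
\end{remark}

\begin{remark}
The theorem identifies the input of the group in the RMS sense. It does not claim that $\bar x$ approaches a solution of $\dot z=Az+Bv^*$, because a signal of zero RMS value can have a lasting effect when $A$ is not Hurwitz.
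\end{remark}

The endpoint $\gamma=2$ has a useful consequence for design.

\begin{corollary}\label{cmedian}
Let Assumptions 1--3 hold, and use \eqref{prot} with the adaptive law $\dot d_i=d_i|y_i|^2$. Suppose that $\omega_i=0$ on a set $\mathcal S$ with $\sum_{i\in\mathcal S}r_i>1/2$. Then consensus is exact, and $\|u_i+\omega_i\|_P=0$ for every agent.
\end{corollary}

\begin{IEEEproof}
For $q=1$, the triangle inequality gives $J(h)-J(0)\ge(2\sum_{i\in\mathcal S}r_i-1)\|h\|_P$. So $v^*=0$ is the unique median, and Theorems \ref{t1} and \ref{t2} apply.
\end{IEEEproof}

On a balanced strongly connected graph, $r_i=1/N$. Any strict minority of disturbed agents then cancels its own disturbances in the RMS sense, whatever their size, while the other controls have zero RMS value. No agent needs to know which agents are disturbed.

\section{Group Motion under the $\sigma$ Modification}

With leakage the gains stay bounded. The next theorem shows that the $4/3$-mean persists, and that the leakage coefficients enter it as weights.

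\begin{theorem}\label{t3}
Let Assumptions 1--3 hold, and suppose that the averages $T^{-1}\int_t^{t+T}\omega_i^T\omega_j\,ds$ converge as $T\to\infty$, uniformly in $t$. Let $\gamma=3$ and $\varphi_i=\varepsilon\kappa_i$ with fixed $\kappa_i>0$. Let $v^*$ be the $4/3$-mean of the disturbances with weights $r_i\kappa_i^{1/3}$, and put $\ell_i=\|\omega_i-v^*\|_P$. Then, as $\varepsilon\to0$, for arbitrary initial conditions and every agent $i$,
\begin{equation}\label{leak}
\|u_i+\omega_i-v^*\|_P\to0,\qquad
\big\|\varphi_i^{1/3}d_i-\ell_i^{2/3}\big\|_P\to0,\qquad
\frac{\|y_i\|_P}{\varphi_i^{1/3}}\to\ell_i^{1/3}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
We are in Case II. For $i\in\cR$, now put $\delta_i=\varepsilon^{1/3}d_i$ and $\psi_i=\varepsilon^{-1/3}y_i$. Then $\sum_ir_i\psi_i=0$ and
\begin{equation}\label{slow}
\dot\delta_i=\varepsilon\big[|\psi_i|^2-\kappa_i(\delta_i-\varepsilon^{1/3})\big].
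\end{equation}
By Theorem \ref{t1}(b), $\limsup_t\delta_i\le C$ and $\|\psi_i\|_P\le C$, uniformly in $\varepsilon$.

We build a comparison solution. Let $b_i=(\ell_i^2/\kappa_i)^{1/3}$. Put $h_i=(\omega_i-v^*)/b_i$ if $\ell_i>0$, and $h_i=0$ otherwise. The first-order condition for $v^*$ reads $\|\sum_jr_jh_j\|_P=0$. Hence the bounded signals $\bar\psi_i=h_i-\sum_jr_jh_j\in\cH$ satisfy
$$\sum_ir_i\bar\psi_i=0,\qquad\|\bar\psi_i\|_P^2=\kappa_ib_i,\qquad\|b_i\bar\psi_i-(\omega_i-v^*)\|_P=0 .$$
Let $\bar\delta_i>0$ solve \eqref{slow} with $\bar\psi_i$ in place of $\psi_i$ and $\bar\delta_i(0)=\delta_i(0)$. By Lemma \ref{lfilter}(a), $\limsup_t|\bar\delta_i-b_i|\to0$, so $\bar\delta_i\bar\psi_i\approx\omega_i-v^*$. Together with Lemma \ref{linput}(b), this gives
\begin{equation}\label{e}
e_i\triangleq\delta_i\psi_i-\bar\delta_i\bar\psi_i-(v^*-v)\approx0 .
\end{equation}

Consider $U=(2\varepsilon)^{-1}\sum_ir_i(\delta_i-\bar\delta_i)^2$. Direct expansion verifies the identity
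$$(\delta-\bar\delta)(|\psi|^2-|\bar\psi|^2)=2(\delta\psi-\bar\delta\bar\psi)^T(\psi-\bar\psi)-(\delta+\bar\delta)|\psi-\bar\psi|^2 .$$
Using it with \eqref{slow}, we obtain
$$\dot U+\sum_ir_i\big[\kappa_i(\delta_i-\bar\delta_i)^2+(\delta_i+\bar\delta_i)|\psi_i-\bar\psi_i|^2\big]=2\sum_ir_ie_i^T(\psi_i-\bar\psi_i),$$
where $v^*-v$ has dropped out because $\sum_ir_i(\psi_i-\bar\psi_i)=0$. The time average of the right side is at most $C\sum_i\|e_i\|_P$, which is negligible. Since $U\ge0$ and $\limsup_t\delta_i\le C$, it follows that $\delta_i\approx\bar\delta_i$ and $\delta_i(\psi_i-\bar\psi_i)\approx0$. As $\bar\psi_i$ is bounded, $\delta_i\psi_i\approx\bar\delta_i\bar\psi_i$. By \eqref{e}, $v\approx v^*$.

Lemma \ref{linput}(c) now gives the first limit in \eqref{leak} for all agents. It also gives $(d_i-1)y_i\approx\omega_i-v^*$, and so
$$\av\big|\,|(d_i-1)y_i|^2-|\omega_i-v^*|^2\big|\to0 .$$
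Both parts of Lemma \ref{lfilter}, applied to \eqref{k}, yield $\av|k_i-\ell_i^2|\to0$. Since $|k_i^{1/3}-\ell_i^{2/3}|^2\le|k_i-\ell_i^2|^{2/3}$, Jensen's inequality gives the second limit. The third follows from the second and \eqref{balance}.
\end{IEEEproof}

\begin{remark}
The residual bounds in \cite{LD} contain a disturbance term that does not shrink with the leakage. Theorem \ref{t1}(b) gives the RMS bound $C\varphi_i^{1/3}$ for all bounded matched disturbances, regardless of the other agents' leakage. Theorem \ref{t3} shows that this order is attained whenever $\ell_i>0$. No bound that vanishes with the leakage can hold for the peak error, as Example 3 shows.
\end{remark}

\section{Examples}

The examples below are worked out analytically.

{\it Example 1 (one biased agent).} Take $N\ge3$ single integrators on a balanced strongly connected graph, with $\omega_1=1$ and all other disturbances zero. A common fixed gain makes the group move with velocity $1/N$. For the unmodified adaptive protocol, the $4/3$-mean solves $(1-v^*)^{1/3}=(N-1)(v^*)^{1/3}$. Theorem \ref{t2} gives
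$$\frac{x_i(t)}t\to\frac1{1+(N-1)^3},\qquad\frac{d_1(t)}{d_j(t)}\to(N-1)^2\quad(j\ne1).$$
Under the law of Corollary \ref{cmedian}, $x_i(t)/t\to0$. For seven agents the three mean velocities are $1/7$, $1/217$ and $0$.

{\it Example 2 (regularity cannot simply be dropped).} Take a leader with $\omega_1=0$ and one follower, with $A=0$, $B=Q=a_{21}=1$ and $\gamma=3$. Dropping the follower's index, we have
\begin{equation}\label{pair}
\dot y=-d(1+y^2)^3y+\omega,\qquad\dot d=-\varphi(d-1)+y^2 .
\end{equation}
Let $\varphi=0$, $y=\sin(t^2)/(1+t)$ and $d=1+\int_0^ty^2ds$, and define $\omega$ by \eqref{pair}. Then $\omega=2\cos(t^2)+o(1)$ is bounded and $\|\omega\|_t^2\to2$, yet $d$ is bounded. So Theorem \ref{t2} fails without Assumption 3(a).

{\it Example 3 (leakage and the peak error).} In \eqref{pair}, let $\omega=1$ on the intervals $[2^k,2^k+1]$, $k\ge1$, and $\omega=0$ elsewhere. For $\varphi=0$, Theorem \ref{t1} gives $y\to0$. Now let $0<\varphi\le1$. Both $y$ and $d$ are bounded, and $|y|$ decays at least at unit exponential rate between pulses. Hence $d(2^k)\to1$. If $d(2^k)\le2$ and $|y|\le1/5$ throughout the pulse, then $d\le2.04$ and
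$$\dot y\ge1-2.04\cdot1.04^3/5>1/2$$
for one unit of time. This is incompatible with $|y|\le1/5$. Thus $\limsup_t|y(t)|\ge1/5$, however small the positive leakage is.

\section{Conclusion}

For stabilizable linear agents with bounded matched disturbances and a directed spanning tree, the drift of the adaptive gains produces exact consensus. For regular disturbances it also selects the group input, which is their weighted $4/3$-mean in the RMS sense. The exponent is set by the adaptive law, and can be lowered to that of the geometric median when the median is unique. With uniformly convergent correlations, a vanishing $\sigma$ modification keeps the exponent and changes the weights. The group motion under unmatched disturbances, measurement noise or switching graphs remains to be determined.

\end{document}
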